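\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Fin}{F^{\mathrm{in}}}
\newcommand{\bJ}{\mathbf{J}}

\title{GFlowNets Learn at Rate $1/T$ in Total Variation:\\ Sharp Sample Complexity without Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many trajectories does a Generative Flow Network (GFlowNet) need in order to learn its target to total variation error $\epsilon$? For a graph with states $S$, edges $E$ and depth $L$, Yu (2025) gives the bound $\cO(|S|L\log(|S|/\delta)/\epsilon^2)$ under four assumptions on the training run, one of which is uniform coverage of the states. We remove all four assumptions and replace $\epsilon^{-2}$ by $\epsilon^{-1}$. The algorithm is plain on-policy stochastic gradient descent on tabular log-flows with step size $1/4$, and its output is the time-averaged sampler. For detailed balance, $\cO(|E|L\Lambda\log(2/\delta)/\epsilon)$ trajectories suffice, where $\Lambda$ is the logarithmic range of the flows. A lower bound for the same algorithm shows that the factor $|E|L/\epsilon$ is necessary. For flow matching we prove the same dependence on $\epsilon$ with a polynomial prefactor. For detailed balance with noisy rewards, a term of order $\sigma^2/\epsilon^2$ appears, and no algorithm can avoid it.
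\end{abstract}

\section{Introduction}\label{sec:intro}
A Generative Flow Network (GFlowNet)~\cite{bengio2021,bengio2023} builds an object by walking through a directed acyclic graph. It is trained so that the walk ends at each object with probability proportional to a given reward. Training reduces violations of local balance equations along sampled trajectories. In the simplest scheme the model samples these trajectories itself, so its current errors decide which errors it will see and correct.

Several works give quantitative guarantees. The effect of imbalance on the sampled distribution is analyzed in \cite{silva2025}. Yu~\cite{yu2025} studies convergence, sample complexity, implicit regularization and robustness. The central sample complexity result there, Theorem~5, states that
\begin{equation}\label{eq:yu}
N=\cO\big(|S|L\log(|S|/\delta)/\epsilon^2\big)
\end{equation}
trajectories give total variation error $\epsilon$ with probability $1-\delta$. It assumes that each state is visited with probability at least $c/|S|$ at every iteration. Three further assumptions concern the correlation of errors, their propagation, and the information in a trajectory. Hu et al.~\cite{hu2026} treat general parameterizations and changing backward policies. For tabular models they obtain symmetric KL divergence $\cO(T^{-1/2})$ after $T$ steps, under smoothness, conditioning and uniform coverage assumptions. Brunswic~\cite{brunswic2026} proves local and global convergence of gradient training with a frozen backward policy. The rates depend on the backward chain and on the ratio of the training measure to its invariant measure. Dall'Antonia et al.~\cite{dallantonia2026} prove on-policy convergence of continuous-time dynamics in a model with one logit per trajectory. In reinforcement learning, Singh et al.~\cite{singh2026} obtain rates approaching $T^{-1/2}$ for Q-learning with Boltzmann exploration.

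These results do not determine the worst-case cost of on-policy training. Uniform coverage is a poor fit for this question, since even a perfect sampler violates it when some objects have very small rewards. A bound that is polynomial in the inverse of the smallest visitation probability has the same weakness, however fast it decays in $T$.

This paper gives bounds that depend only logarithmically on the smallest flow and assume nothing about the training run. For detailed balance we prove
\begin{equation}\label{eq:ours}
N=\cO\big(|E|L\Lambda\log(2/\delta)/\epsilon\big),
\end{equation}
with $\Lambda$ as in \eqref{eq:Lambda} below, together with a lower bound $\Omega(|E|L/\epsilon)$. On trees and on graphs of bounded out-degree $|E|=\cO(|S|)$, so \eqref{eq:ours} saves a factor $1/\epsilon$ over \eqref{eq:yu} at the cost of the factor $\Lambda$. We also prove the $1/\epsilon$ rate for flow matching on every graph, and we quantify the cost of reward noise.

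The gain comes from cancellation over time. A potential function bounds the sum of the \emph{squared} residuals, which by itself suggests only the rate $T^{-1/2}$. We show that the \emph{signed} residuals also have bounded partial sums, and that under on-policy sampling these sums control the error of the averaged sampler.

Several ingredients have precedents. Our potential is the Itakura--Saito divergence, and Amid and Warmuth~\cite{amid2020} showed that continuous-time gradient descent in logarithmic coordinates is mirror descent for it. Telescoping the updates to control an average is the idea behind Polyak--Juditsky averaging~\cite{polyak1992} and the $1/T$ rate of herding~\cite{chen2010}. We compare two policies by switching between them one step at a time, as in the simulation lemma~\cite{kearns2002}. Exploration by optimistic initialization in deterministic domains was analyzed in \cite{koenig1993}.

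\section{Preliminary}\label{sec:prelim}
We use the standard finite setting of \cite{bengio2023}.

\begin{definition}[Flow Network]
Let $G=(S,E)$ be a finite directed acyclic graph with $E\neq\emptyset$, in which every state is reachable from an initial state $s_0$. Its sinks form the set $\cX$ of terminal states. A trajectory is a path from $s_0$ to $\cX$, and $L$ is the largest number of edges in a trajectory. A reward $R:\cX\to(0,\infty)$ defines $Z=\sum_xR(x)$ and the target $\pi=R/Z$.
\end{definition}

\begin{definition}[Flow Function]
A parameter $w\in\mathbb{R}^E$ defines edge flows $f_e=\exp(w_e)$. Let $\Fin(s)$ be the total flow entering $s$. Let $F(s)$ be the total flow leaving $s$ if $s\notin\cX$, and let $F(x)=R(x)$ for $x\in\cX$. The flow is \emph{balanced} if $\Fin(s)=F(s)$ for all $s\ne s_0$. The forward policy leaves $s$ by the edge $e$ with probability $P_F(e)=f_e/F(s)$. We write $d(s)$ and $d(e)$ for the probabilities that its trajectory contains $s$ and $e$, and $p$ for the law of its terminal state.
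\end{definition}

A balanced flow has $F(s_0)=Z$ and $p=\pi$. A backward policy $P_B$ is a positive probability distribution on the edges entering each state $s\neq s_0$. It determines exactly one balanced flow with $f_e=P_B(e)F(s')$ for all $e=(s,s')$, obtained by propagating the rewards backward~\cite{bengio2023}.

\begin{definition}[Objectives]
An objective is a family of constraints $A_j(f)=B_j(f)$, with residuals $\ell_j=\log(A_j/B_j)$.
\begin{itemize}
\item Flow Matching (FM) has one constraint for each state $s\ne s_0$, with $A_s=\Fin(s)$ and $B_s=F(s)$.
\item Detailed Balance (DB), for a fixed $P_B$, has one constraint for each edge $e=(s,s')$, with $A_e=f_e$ and $B_e=P_B(e)F(s')$.
\end{itemize}
The loss of a trajectory is $\mathcal{L}(w;\tau)=\frac12\sum_{j\in\tau}\ell_j^2$, where $j\in\tau$ means that the state or edge $j$ lies on $\tau$.
\end{definition}

The exponential edge flows and the fixed backward policy are as in \cite{yu2025}. We use the usual squared log-ratio losses, whereas \cite{yu2025} writes squared differences and ratios. On a tree, FM and DB coincide.

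\begin{definition}[On-Policy Training]
Fix $w_0\in\mathbb{R}^E$ and a step size $0<\eta\le1/4$. At step $t\geq0$, draw one trajectory $\tau_t$ from the current forward policy and set
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta\nabla_w\mathcal{L}(w_t;\tau_t).
\end{equation}
A subscript $t$ denotes evaluation at $w_t$. The \emph{averaged sampler} is $\bar p_T=\frac1T\sum_{t<T}p_t$.
\end{definition}

To draw from $\bar p_T$, pick a uniformly random checkpoint and run its policy. The averaged sampler is also a single GFlowNet, because the edge flow $\frac1T\sum_{t<T}d_t(e)$ is balanced for the reward $\bar p_T$. All our bounds on $\TV(\bar p_T,\pi)=\frac12\|\bar p_T-\pi\|_1$ concern the output of one training run.

\begin{definition}[Reference Flow]\label{def:ref}
For DB, let $f^*$ be the balanced flow of $P_B$. For FM, let $f^*$ be the following \emph{covering flow}. For $x\in\cX$, let $E_x$ be the set of edges that lie on a trajectory ending at $x$. For each $e\in E_x$, choose one such trajectory through $e$ and send $R(x)/|E_x|$ along it. In both cases, let $F^*$ be the state flow of $f^*$ and put
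\[
y_e=\frac{f^*_e}{f_e},\qquad \phi(z)=z-1-\log z,\qquad \Phi=\sum_{e}\phi(y_e),\qquad M=|E|+\Phi_0 .
\]
\end{definition}

The reference flow is used only in the analysis. If all flows are initialized at a common value $\bar Z\ge Z$, then $y_{0,e}\le1$, and so
\begin{equation}\label{eq:Lambda}
M\le|E|\Lambda,\qquad\text{where}\quad\Lambda=1+\log\frac{\bar Z}{\min_ef^*_e}.
\end{equation}
Let $R_{\min}=\min_xR(x)$. On a tree, $\min_ef_e^*=R_{\min}$. For FM, $\min_ef^*_e\ge R_{\min}/|E|$. The same bound holds for DB if $P_B$ is the backward policy of the covering flow for the constant reward. For the uniform backward policy and in-degrees at most $k$, we have $\min_ef^*_e\ge R_{\min}k^{-L}$.

\section{Main Theory}
We first give two estimates on the training dynamics. We then derive the $1/T$ rate for DB and FM and show that it cannot be improved. Finally we allow noise in the rewards.

\subsection{Convergence Analysis}\label{sec:conv}
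The update \eqref{eq:sgd} is nonlinear, and training may start far from every balanced flow. We therefore need a linearization whose error is controlled globally. The coordinates $y$ provide one. Define
\[
a_j=\frac{A_j(f^*)}{A_j(f)},\qquad b_j=\frac{B_j(f^*)}{B_j(f)},\qquad \cD=\sum_jd(j)\big(\sqrt{a_j}-\sqrt{b_j}\big)^2 ,
\]
so that $\ell_j=\log(b_j/a_j)$. With $a_j,b_j$ evaluated at $w_t$, put
\[
\Gamma_t=\sum_{j\in\tau_t}\big(\sqrt{a_j}-\sqrt{b_j}\big)^2,\qquad r_t(j)=\mathbf 1\{j\in\tau_t\}(b_j-a_j),\qquad \bar r_t(j)=d_t(j)(b_j-a_j).
\]
If $\E_t$ denotes expectation given the history before step $t$, then $\E_t\Gamma_t=\cD_t$ and $\E_tr_t=\bar r_t$. Let $\bJ$ be the Jacobian of $(\ell_j)_j$ with respect to $w$, evaluated at the reference flow. This matrix does not change during training.

\begin{proposition}[Linearization with Summable Error]\label{prop:lin}
For FM and DB, and for every $w_t$ and every trajectory $\tau_t$:
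\begin{enumerate}
\item[(a)] $\Phi_t-\Phi_{t+1}\ge2\eta\Gamma_t$.
\item[(b)] $y_{t+1}=y_t+\eta\bJ^\top r_t-\kappa_t$, where $\kappa_t\ge0$ entrywise and $\|\kappa_t\|_1\le\Phi_t-\Phi_{t+1}$.
\item[(c)] $\|r\|_1\le L\|\bJ^\top r\|_1$ for every vector $r$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:budget}
\sup_t\|y_t\|_1\le2M,\qquad \E\sum_{t\ge0}\cD_t\le\frac{\Phi_0}{2\eta},\qquad \sup_T\Big\|\sum_{t<T}r_t\Big\|_1\le\frac{5LM}{\eta}.
\end{equation}
\end{proposition}

The next result expresses the sampling error through the same residuals.

\begin{proposition}[Error Decomposition for DB]\label{prop:dec}
For $e=(s,s')$, let $Q_e$ be the terminal law of the forward policy of $f^*$ started at $s'$. For DB and every $w$,
\begin{equation}\label{eq:identity}
p-\frac{Z}{F(s_0)}\,\pi=\sum_ed(e)(b_e-a_e)\,Q_e ,
\end{equation}
and
\begin{equation}\label{eq:poincare}
\sum_ed(e)(\sqrt{a_e}-1)^2\le L^2\cD,\qquad \sum_ed(e)(\sqrt{b_e}-1)^2\le L^2\cD .
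\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:conv}. The weights $d(e)$ in \eqref{eq:identity} are exactly the probabilities with which training visits the edges, so no coverage ratio arises. The laws $Q_e$ do not depend on $w$, so the identity can be summed over time before taking absolute values.

\subsection{Sample Complexity}\label{sec:sample}
We now turn these estimates into bounds on the number of trajectories. The proofs are in Appendix~\ref{app:sample}. The first theorem is our main result.

\begin{theorem}[Rate for DB]\label{thm:db}
For every graph, reward, backward policy and initialization, on-policy DB training satisfies
\[
\E\Big[\sup_{T\ge1}\;T\cdot\TV(\bar p_T,\pi)\Big]\le\frac{8LM}{\eta}.
\]
\end{theorem}

FM is harder because its solution is not unique. The backward policy implied by the flow changes during training, and the coefficients in the analogue of \eqref{eq:identity} change with it. We handle this by projecting each iterate onto the balanced flows and proving that the projections trace a path of bounded length.

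\begin{theorem}[Rate for FM]\label{thm:fm}
There is an absolute constant $C>0$ such that, for every graph, reward and initialization, on-policy FM training satisfies
\[
\E\Big[\sup_{T\ge1}\;T\cdot\TV(\bar p_T,\pi)\Big]\le\frac{(2M)^C}{\eta}.
\]
\end{theorem}

\begin{corollary}[Sample Complexity without Coverage]\label{cor:hp}
Let $\eta=1/4$ and $\epsilon,\delta\in(0,1)$. Let $K=8LM$ for DB and $K=(2M)^C$ for FM. With probability at least $1-\delta$,
\[
\TV(\bar p_T,\pi)\le\epsilon\qquad\text{for all }T\ge\frac{12K\lceil\log(1/\delta)\rceil}{\epsilon}.
\]
In particular, for DB with the constant initialization in \eqref{eq:Lambda}, any $T\geq96|E|L\Lambda\lceil\log(1/\delta)\rceil/\epsilon$ suffices.
\end{corollary}

The next theorem shows that this many trajectories can be needed.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $m,L\ge1$ be integers and let $0<\epsilon\le1/20$. There is a tree of depth $L$ with $|E|=mL+1$, and a reward with $Z=1$ and $R_{\min}=\epsilon/m$, such that the following holds for every $\eta\in(0,1/4]$. If training starts at $w_0=0$ and
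\[
T\le\frac{L(|E|-1)}{8000\,\eta\,\epsilon},
\]
then with probability at least $9/10$ every mixture $q$ of $p_0,\dots,p_T$ has $\TV(q,\pi)>\epsilon$. The same holds for a second initialization, for which $M\le3|E|$.
\end{theorem}

We draw three conclusions.
\begin{itemize}
\item The worst-case cost $LM/(\eta\epsilon)$ of DB is correct up to an absolute constant. From the initialization $w_0=0$, the upper and lower bounds on this tree differ by a factor $\cO(\log(|E|/\epsilon))$.
\item For both objectives, no bound that depends on the instance only through $|E|$, $L$ and $M$ can be $o(1/\epsilon)$. This applies to the last iterate, the best iterate and every weighted average. Faster asymptotic rates on a fixed instance are not excluded, but their constants cannot be uniform in this sense.
\item The hard instance consists of long paths that are rarely visited. Errors diffuse along each path, as in the analysis of \cite{brunswic2026}. A path therefore needs order $L^2/\eta$ further visits when its probability is already of order $\epsilon/m$.
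\end{itemize}

\subsection{Robustness}\label{sec:robust}
The rate $1/T$ relies on exact rewards. Suppose now that the loss at step $t$ uses $R(x)\exp(\xi_t)$ in place of $R(x)$. We assume that, given the history and $\tau_t$, the noise is centered and satisfies $\E\exp(\lambda\xi_t)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$, where $0<\sigma\le1$.

\begin{theorem}[Cost of Reward Noise]\label{thm:noise}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C'$ such that on-policy DB training with noisy rewards satisfies
\[
\E\,\TV(\bar p_T,\pi)\le C'L\Big(\frac{M}{\eta T}+\eta\sigma^2\Big).
\]
With $\eta=\min\{1/4,\ \epsilon/(2C'L\sigma^2)\}$, the expected error is at most $\epsilon$ after
\[
N=\cO\Big(\frac{LM}{\epsilon}+\frac{\sigma^2L^2M}{\epsilon^2}\Big)
\]
trajectories.
\item[(b)] Let $G$ be a tree of depth one with an even number of leaves, let the $\xi_t$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $0<\epsilon\le1/16$. Any algorithm that makes at most $|\cX|\sigma^2/(640\epsilon^2)$ noisy reward evaluations has expected total variation error at least $\epsilon$ for some reward with values in $[1/2,3/2]$.
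\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Thus the term of order $\epsilon^{-2}$ is caused by the reward noise, and the randomness of the trajectories does not produce one. For comparison, Theorem~9 of \cite{yu2025} multiplies \eqref{eq:yu} by $1+\cO(Z^2\sigma^2/(\epsilon^2R_{\min}^4))$. That result concerns small additive noise, so the two noise models differ. In ours, $\sigma$ need not be small relative to $\epsilon$, and $R_{\min}$ enters only through the logarithm in \eqref{eq:Lambda}.

\section{Limitations and Future Work}
\begin{itemize}
\item \textbf{Parameterization}: We use one parameter per edge, and the state flows are sums of edge flows. Neural networks, a learned backward policy in DB, and trajectory balance are not covered.
\item \textbf{Averaging}: The upper bounds concern $\bar p_T$. We do not know whether the last iterate satisfies the same bounds.
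\item \textbf{Prefactors}: The polynomial in Theorem~\ref{thm:fm} is not optimized, and for FM we know the sharp prefactor only on trees. In Theorem~\ref{thm:noise} there is a gap between $L^2M$ and $|\cX|$ on deep graphs.
\item \textbf{Scope of the lower bound}: Theorem~\ref{thm:lower} is about the training rule \eqref{eq:sgd}. If the graph can be enumerated and rewards are exact, dynamic programming finds a balanced flow from $|\cX|$ reward evaluations.
\end{itemize}

\section{Conclusion}
On-policy gradient training of a tabular GFlowNet by DB or FM needs no coverage assumption, and its averaged sampler converges at rate $1/T$ in total variation. For DB, the worst-case number of trajectories is of order $|E|L/\epsilon$, up to the logarithmic range of the flows. A quadratic dependence on $1/\epsilon$ becomes necessary when the rewards are noisy.

\appendix
\section{Proofs of Convergence}\label{app:conv}

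\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We omit the index $t$ and mark updated quantities by $+$. Let $\alpha_j=\nabla_w\log A_j$ and $\beta_j=\nabla_w\log B_j$, and let $\alpha_j^*,\beta_j^*$ be their values at $f^*$. Then $\bJ^\top r=\sum_jr(j)(\alpha^*_j-\beta^*_j)$.

Call $j$ \emph{terminal} if it is a terminal state (FM) or an edge into one (DB). Each $\alpha_j$ is a probability vector on $E$, and so is $\beta_j$ when $j$ is not terminal. When $j$ is terminal, $\beta_j=0$ and $b_j=1$. The definitions give
\begin{equation}\label{eq:switch}
y_e\alpha_j(e)=a_j\alpha^*_j(e),\qquad y_e\beta_j(e)=b_j\beta_j^*(e).
\end{equation}
A trajectory enters each state at most once, so $\sum_{j\in\tau}\alpha_j(e)\le1$ and $\sum_{j\in\tau}\beta_j(e)\le1$ for every $e$. It contains exactly one terminal constraint, which we call $k$.

The update reads $y_e^+=y_e\exp\big(\eta\sum_{j\in\tau}\ell_j(\alpha_j(e)-\beta_j(e))\big)$. Hence $\sum_e\log(y_e^+/y_e)=\eta\ell_k=-\eta\log a_k$, and
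\begin{equation}\label{eq:dphi}
\Phi^+-\Phi=\sum_e(y^+_e-y_e)+\eta\log a_k .
\end{equation}
Let $\lambda\in\{1/2,1\}$. For fixed $e$, the weights $\eta\alpha_j(e)/\lambda$ and $\eta\beta_j(e)/\lambda$, $j\in\tau$, sum to at most $2\eta/\lambda\le1$. Place them at the points $\lambda\ell_j$ and $-\lambda\ell_j$ respectively, and place the remaining weight at $0$. Jensen's inequality for the exponential, together with \eqref{eq:switch}, gives
\begin{equation}\label{eq:jensen}
y_e^+-y_e\le\frac\eta\lambda\sum_{j\in\tau}\Big[\alpha_j^*(e)\big(a_j^{1-\lambda}b_j^\lambda-a_j\big)+\beta_j^*(e)\big(a_j^\lambda b_j^{1-\lambda}-b_j\big)\Big].
\end{equation}

(a) Take $\lambda=1/2$ and sum \eqref{eq:jensen} over $e$. The second summand is absent for $j=k$. Its place in \eqref{eq:dphi} is taken by $\eta\log a_k\le2\eta(\sqrt{a_k}-1)=2\eta(\sqrt{a_kb_k}-b_k)$. Therefore
\[
\Phi^+-\Phi\le2\eta\sum_{j\in\tau}\big(2\sqrt{a_jb_j}-a_j-b_j\big)=-2\eta\Gamma .
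\]

(b) For $\lambda=1$, \eqref{eq:jensen} says that $\kappa:=y+\eta\bJ^\top r-y^+$ is nonnegative. The entries of $\bJ^\top r$ sum to $r(k)=1-a_k$. So \eqref{eq:dphi} becomes $\Phi^+-\Phi=-\|\kappa\|_1-\eta\phi(a_k)\le-\|\kappa\|_1$.

(c) For an edge $e$, let $j(e)$ be the unique constraint such that $A_{j(e)}$ involves $f_e$. The vector $\beta^*_{j(e)}$ is supported on the edges leaving the head of $e$. We can therefore define, in reverse topological order,
\[
\chi_e=\operatorname{sign}r(j(e))+\langle\chi,\beta^*_{j(e)}\rangle .
\]
By induction, $|\chi_e|$ is at most the length of the longest path starting with $e$, so $\|\chi\|_\infty\le L$. Since $\chi_e$ depends only on $j(e)$, we have $\langle\chi,\alpha_j^*-\beta_j^*\rangle=\operatorname{sign}r(j)$ for all $j$. Thus $\|r\|_1=\langle\chi,\bJ^\top r\rangle\le L\|\bJ^\top r\|_1$.

It remains to prove \eqref{eq:budget}. The inequality $\phi(z)\ge z/2-\log2$ gives
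\begin{equation}\label{eq:ynorm}
\|y\|_1\le2(|E|+\Phi).
\end{equation}
By (a), $\Phi_t$ is nonincreasing, which proves the first bound. Summing (a) and taking expectations proves the second. By (b),
\[
\eta\Big\|\bJ^\top\sum_{t<T}r_t\Big\|_1\le\|y_T\|_1+\|y_0\|_1+\sum_{t<T}\|\kappa_t\|_1\le4M+\Phi_0\le5M,
\]
and (c) gives the third.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Let $P_F^*$ be the forward policy of $f^*$, and let $Y(s)=F^*(s)/F(s)$. For $e=(s,s')$ we have $Y(s')=b_e$ and $Y(s)P^*_F(e)=f_e^*/F(s)=P_F(e)a_e$. For a trajectory $\tau$ with states $s_0,\dots,s_n$ and edges $e_1,\dots,e_n$, define
\[
c_i(\tau)=\prod_{k\le i}P_F(e_k)\prod_{k>i}P_F^*(e_k),\qquad m_i(\tau)=c_i(\tau)Y(s_i)\qquad(0\le i\le n).
\]
Then $m_n(\tau)$ is the probability of $\tau$ under $P_F$, and $m_0(\tau)$ is $Z/F(s_0)$ times its probability under $P_F^*$. For $i\ge1$,
\begin{equation}\label{eq:hybrid}
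m_{i-1}(\tau)=c_i(\tau)a_{e_i},\qquad m_i(\tau)=c_i(\tau)b_{e_i}.
\end{equation}
Fix an edge $e$, and let $i=i(\tau)$ be its position in a trajectory $\tau\ni e$. Summing separately over the part before $e$ and the part after $e$ gives
\begin{equation}\label{eq:marginal}
\sum_{\tau\ni e,\ \tau\text{ ends at }x}c_i(\tau)=d(e)Q_e(x),\qquad\sum_{\tau\ni e}c_i(\tau)=d(e).
\end{equation}
Sum $m_n-m_0=\sum_{i\geq1}(m_i-m_{i-1})$ over the trajectories ending at $x$. By \eqref{eq:hybrid} and \eqref{eq:marginal}, the result is \eqref{eq:identity}.

The same two equations give $\sum_\tau\sum_{i\geq1}(\sqrt{m_i}-\sqrt{m_{i-1}})^2=\cD$. Let $\omega(\tau)=\max_{0\le i\le n}|\sqrt{m_i}-\sqrt{m_n}|$. By Cauchy--Schwarz, $\sum_\tau\omega(\tau)^2\le L\cD$. As vectors indexed by the trajectories through $e$, the functions $\sqrt{m_{i-1}}$, $\sqrt{m_i}$ and $\sqrt{m_n}$ have Euclidean norms $\sqrt{d(e)a_e}$, $\sqrt{d(e)b_e}$ and $\sqrt{d(e)}$. By the triangle inequality, both $d(e)(\sqrt{a_e}-1)^2$ and $d(e)(\sqrt{b_e}-1)^2$ are at most $\sum_{\tau\ni e}\omega(\tau)^2$. Summing over $e$ counts each trajectory at most $L$ times, which proves \eqref{eq:poincare}.
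\end{proof}

\section{Proofs of Sample Complexity}\label{app:sample}
We use two elementary facts. First, for every real $c$,
\begin{equation}\label{eq:normalize}
T\cdot\TV(\bar p_T,\pi)\le\Big\|\sum_{t<T}p_t-c\pi\Big\|_1 .
\end{equation}
Indeed, summing the coordinates shows that $|T-c|$ is at most the right side, and the triangle inequality then applies.

Second, let $z_t$ be square-integrable random vectors with at most $|E|$ coordinates, each determined by the end of step $t$. Doob's $L^2$ inequality and $\|\cdot\|_1\le\sqrt{|E|}\,\|\cdot\|_2$ give, for $n\le\infty$,
\begin{equation}\label{eq:doob}
\E\sup_{T\le n}\Big\|\sum_{t<T}(z_t-\E_tz_t)\Big\|_1\le2\Big(|E|\sum_{t<n}\E\|z_t\|_2^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:db}]
Sum \eqref{eq:identity} over $t<T$. Each $Q_e$ is a fixed probability vector, so \eqref{eq:normalize} gives
\begin{equation}\label{eq:reduce}
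T\cdot\TV(\bar p_T,\pi)\le\Big\|\sum_{t<T}\bar r_t\Big\|_1\le\Big\|\sum_{t<T}r_t\Big\|_1+\Big\|\sum_{t<T}(r_t-\bar r_t)\Big\|_1 .
\end{equation}
The first term on the right is at most $5LM/\eta$ by \eqref{eq:budget}. For the second, write $r_t=2z_t+h_t$, where
\[
z_t(e)=\mathbf 1\{e\in\tau_t\}\big(\sqrt{b_e}-\sqrt{a_e}\big),\qquad h_t(e)=z_t(e)\big(\sqrt{a_e}+\sqrt{b_e}-2\big).
\]
We have $\E_t\|z_t\|_2^2=\cD_t$. By Cauchy--Schwarz and \eqref{eq:poincare},
\[
\E_t\|h_t\|_1\le\sqrt{\cD_t}\,\Big(\sum_ed_t(e)\big(\sqrt{a_e}+\sqrt{b_e}-2\big)^2\Big)^{1/2}\le2L\cD_t .
\]
Let $D_n=\E\sum_{t<n}\cD_t$. Applying \eqref{eq:doob} to $z_t$ and the triangle inequality to $h_t$ yields
\begin{equation}\label{eq:mart}
\E\sup_{T\le n}\Big\|\sum_{t<T}(r_t-\bar r_t)\Big\|_1\le4\sqrt{|E|D_n}+4LD_n .
\end{equation}
Now $D_\infty\le\Phi_0/(2\eta)$ and $\sqrt{|E|\Phi_0}\le M/2$. For $n=\infty$, the right side of \eqref{eq:mart} is therefore at most $M\sqrt{2/\eta}+2LM/\eta\le3LM/\eta$. Adding the two bounds gives $8LM/\eta$.
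\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fm}]
Multiplying all rewards and flows by one constant changes neither the policies, the residuals nor $M$. So we assume $Z=1$. Write $X\lesssim X'$ if $X\le(2M)^cX'$ for an absolute constant $c$, and $X\asymp X'$ if this holds in both directions. Note that $L$, $|S|$, $|E|$ and $\Phi_0$ are all $\lesssim1$.

Let $V(s)$ be the total reward of the terminal states reachable from $s$. Thus $V(s_0)=1$, $V(x)=R(x)$ on $\cX$, and $V$ is nonincreasing along edges. Let $e=(s,s')$, let $g$ be any balanced flow, and let $f$ be any iterate. Decomposing $g$ into trajectories, and using Definition~\ref{def:ref} and \eqref{eq:budget}, we get
\begin{equation}\label{eq:cover}
g_e\le V(s')\le|E|f_e^*\le|E|F^*(s'),\qquad f_e\ge\frac{f_e^*}{2M}\gtrsim V(s').
\end{equation}

\textbf{Step 1: The projected iterates have bounded variation.}
Call a vector on $E$ a \emph{circulation} if its net inflow is zero at every state. Call it a \emph{gradient} if it has the form $(s,s')\mapsto\psi(s')-\psi(s)$. These two subspaces are orthogonal complements, and the difference of two balanced flows is a circulation.

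For an iterate $f$, let $\hat f$ minimize $\sum_e\phi(g_e/f_e)$ over positive balanced flows $g$. The minimizer exists and is unique, because the feasible set is bounded and convex, and the objective is strictly convex and diverges as any $g_e\to0$. The optimality condition says that
\begin{equation}\label{eq:opt}
1/\hat f-1/f\quad\text{is a gradient.}
\end{equation}
Pairing this with the circulation $f^*-\hat f$ gives
\[
\sum_e\frac{f_e^*}{\hat f_e}=\|y\|_1+|E|-\sum_e\frac{\hat f_e}{f_e}\le3M.
\]
With \eqref{eq:cover}, this shows that $\hat f_e\asymp V(s')$ for every $e=(s,s')$.

For FM, $(\bJ^\top r)_e/f_e^*=r(s')/F^*(s')-r(s)/F^*(s)$, with the convention $r(s_0)=0$. This is a gradient. Divide Proposition~\ref{prop:lin}(b) by $f^*$ and use \eqref{eq:opt}. It follows that $1/\hat f_t-1/\hat f_{t+1}-\kappa_t/f^*$ is a gradient. Pair it with the circulation $\hat f_{t+1}-\hat f_t$. With the entrywise notation $z=(\hat f_{t+1}-\hat f_t)/(\hat f_t\hat f_{t+1})^{1/2}$, we obtain
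\[
\|z\|_2^2=\sum_ez_e\frac{(\hat f_{t,e}\hat f_{t+1,e})^{1/2}}{f^*_e}\,\kappa_{t,e}\le\|z\|_\infty|E|\,\|\kappa_t\|_1 .
\]
Hence $\|z\|_\infty\le|E|\|\kappa_t\|_1$. Since $z_e=2\sinh\big(\frac12\log(\hat f_{t+1,e}/\hat f_{t,e})\big)$, each $\log\hat f_e$ changes by at most $|E|\|\kappa_t\|_1$ in step $t$.

Let $\hat F$ be the state flow of $\hat f$, and let $\hat P_B(e)=\hat f_e/\hat F(s')$ be its backward policy. Let $\Pi_t(x,s)$ be the probability that the backward walk from $x$ under $\hat P_{B,t}$ visits $s$, counting the starting point as visited. In step $t$, the log-probability of each backward path changes by at most $2L|E|\|\kappa_t\|_1$. The same bound holds for $\log\Pi_t(x,s)$ when $x$ is reachable from $s$, and hence for $\Pi_t(x,s)\in(0,1]$. Otherwise $\Pi_t(x,s)=0$ for all $t$. Thus
\begin{equation}\label{eq:variation}
\sum_{t\ge0}|\Pi_{t+1}(x,s)-\Pi_t(x,s)|\le2L|E|\Phi_0\lesssim1 .
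\end{equation}

\textbf{Step 2: Visitation probabilities are close to flows.}
Fix an iterate. Put $u(s)=d(s)/F(s)$, and put $u^-(s)=d(s)/\Fin(s)$ for $s\neq s_0$. For $e=(s,s')$ let $P_B^f(e)=f_e/\Fin(s')$. Since $d(e)=u(s)f_e$, we have
\begin{equation}\label{eq:u}
u^-(s')=\sum_{e=(s,s')}P_B^f(e)u(s),\qquad \bar r(s')=F^*(s')\big(u(s')-u^-(s')\big).
\end{equation}
Also $\cD=\sum_{s\ne s_0}F^*(s)\big(\sqrt{u(s)}-\sqrt{u^-(s)}\big)^2$, so
\[
\big|\sqrt{u(s)}-\sqrt{u^-(s)}\big|\le\sqrt{|E|\cD/V(s)}.
\]
By \eqref{eq:u}, $u^-(s)$ lies between the smallest and the largest value of $u$ at a parent of $s$. At each parent, $V$ is at least $V(s)$. Induction on the length of the longest path from $s_0$ to $s$ now shows that $\sqrt{u(s)}$ and $\sqrt{u^-(s)}$ are within $L\sqrt{|E|\cD/V(s)}$ of $\sqrt{u(s_0)}$.

Since $\sum_xR(x)u(x)=1=\sum_xR(x)$, the triangle inequality in $L^2(R)$ gives $|\sqrt{u(s_0)}-1|\le L|E|\sqrt{\cD}$. Setting $\theta=16L^2|E|^2\cD$, we conclude that
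\begin{equation}\label{eq:uclose}
\big|\sqrt{u(s)}-1\big|\le\tfrac12\sqrt{\theta/V(s)},\qquad\big|\sqrt{u^-(s)}-1\big|\le\tfrac12\sqrt{\theta/V(s)},
\end{equation}
wherever these quantities are defined.

\textbf{Step 3: The two backward policies are close.}
We claim that, for every $e=(s,s')$,
\begin{equation}\label{eq:pb}
|P_B^f(e)-\hat P_B(e)|\lesssim\min\Big\{1,\sqrt{\theta/V(s')}\Big\}.
\end{equation}
Call a state \emph{heavy} if $V\ge\theta$ there, and call an edge heavy if its head is heavy. The claim is trivial for the other edges, so assume that heavy edges exist. Ancestors of heavy states are heavy. The heavy states and edges therefore form a connected graph $H$ containing $s_0$. On heavy states, $u$ and $u^-$ lie in $[1/4,9/4]$.

By \eqref{eq:uclose}, $p(x)=R(x)u(x)\le2R(x)+\theta/2$ for all $x\in\cX$. Summing over the terminal states reachable from $s$ gives $d(s)\lesssim V(s)+\theta$ for every state $s$. If $s$ is heavy and $e=(s,s')$, it follows that
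\[
F(s)\le4d(s)\lesssim V(s),\qquad f_e=d(e)/u(s)\le4d(s')\lesssim V(s')+\theta .
\]
So $f_e\asymp\hat f_e\asymp V(s')$ on heavy edges, and $f_e,\hat f_e\lesssim\theta$ on edges that leave $H$.

Let $\Delta$ be the restriction of $f-\hat f$ to the heavy edges. Its net inflow at a heavy state $s\ne s_0$ is
\[
n(s)=\Fin(s)-F(s)+\sum_{e=(s,s'):\ s'\text{ not heavy}}(f_e-\hat f_e).
\]
By \eqref{eq:uclose}, $|\Fin(s)-F(s)|=F(s)\,|u(s)/u^-(s)-1|\lesssim\sqrt{\theta V(s)}$. Since $\theta\le V(s)$, we get $|n(s)|\lesssim\sqrt{\theta V(s)}$.

View $H$ as an undirected electrical network with conductances $c_e=f_e\hat f_e$. By \eqref{eq:opt}, $\Delta/c$ is a gradient, so $\Delta$ is an electrical current. We use three standard facts about finite connected networks \cite[Chapters~2 and~3]{lyons2016}:
\begin{enumerate}
\item[(i)] A current is determined by its net inflows.
\item[(ii)] The unit current between two vertices has absolute value at most $1$ on every edge.
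\item[(iii)] The unit current $i$ minimizes $\sum_ei_e^2/c_e$ among all unit flows between those vertices (Thomson's principle).
\end{enumerate}
Let $i^q$ be the unit current from $s_0$ to a heavy state $q\ne s_0$. By (i), $\Delta=\sum_qn(q)i^q$. Every edge on a directed path from $s_0$ to $q$ has conductance $\gtrsim V(q)^2$. Comparing $i^q$ with the unit flow along this path, (iii) gives $(i_e^q)^2/c_e\lesssim V(q)^{-2}$. Together with (ii), for a heavy edge $e=(s,s')$,
\[
|i_e^q|\lesssim\min\{1,V(s')/V(q)\}\le\sqrt{V(s')/V(q)} .
\]
Hence $|\Delta_e|\lesssim\sqrt{\theta V(s')}$ for every edge $e$ entering a heavy state $s'$. Finally,
\[
\Big|\frac{f_e}{\Fin(s')}-\frac{\hat f_e}{\hat F(s')}\Big|\le\frac{|\Delta_e|+|\Fin(s')-\hat F(s')|}{\hat F(s')}\lesssim\sqrt{\theta/V(s')},
\]
because $\Fin(s')-\hat F(s')$ is the sum of $\Delta$ over the edges entering $s'$. This proves \eqref{eq:pb}.

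\textbf{Step 4: Summation over time.}
Let $v(s)=u(s)-u(s_0)$. By \eqref{eq:u},
\[
v(s')=\sum_{e=(s,s')}\hat P_B(e)v(s)+\frac{\bar r(s')}{F^*(s')}+\zeta(s'),\qquad \zeta(s')=\sum_{e=(s,s')}\big(P_B^f(e)-\hat P_B(e)\big)v(s).
\]
For a parent $s$ of $s'$, \eqref{eq:uclose} gives $|v(s)|\lesssim\sqrt{\theta/V(s')}+\theta/V(s')$. With \eqref{eq:pb}, this yields $|\zeta(s')|\lesssim\cD/V(s')$. Unroll the recursion from $x\in\cX$ back to $v(s_0)=0$ and restore the time index:
\[
p_t(x)-u_t(s_0)\pi(x)=R(x)v_t(x)=R(x)\sum_{s\ne s_0}\Pi_t(x,s)\Big(\frac{\bar r_t(s)}{F^*(s)}+\zeta_t(s)\Big).
\]
Let $\Sigma=\sup_T\|\sum_{t<T}\bar r_t\|_1$. Summation by parts and \eqref{eq:variation} give $|\sum_{t<T}\Pi_t(x,s)\bar r_t(s)|\lesssim\Sigma$. For a given $s$, only the terminal states reachable from $s$ contribute, and their total reward is $V(s)\lesssim F^*(s)$. By \eqref{eq:normalize},
\[
\sup_TT\cdot\TV(\bar p_T,\pi)\lesssim\Sigma+\sum_{t\ge0}\cD_t .
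\]
The last sum has expectation $\lesssim1/\eta$ by \eqref{eq:budget}. By \eqref{eq:switch}, each $a_j$ and $b_j$ is either an average of entries of $y$ or equal to $1$, and so is at most $2M$. Thus $\|r_t\|_2^2\le8M\Gamma_t$. Now \eqref{eq:budget} and \eqref{eq:doob} give
\[
\E\Sigma\le\frac{5LM}{\eta}+2\sqrt{\frac{4M|E|\Phi_0}{\eta}}\lesssim\frac1\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hp}]
Let $X_T=\frac12\sum_{t<T}(p_t-\pi)$ and $B=\exp(1)K/\eta$. Set $T_0=0$, and let $T_{k+1}$ be the first $T>T_k$ with $\|X_T-X_{T_k}\|_1>B$, or $\infty$ if there is none. The iterates form a time-homogeneous Markov chain, and $\Phi_t\le\Phi_0$ at all times. So Theorem~\ref{thm:db} or Theorem~\ref{thm:fm} applies, with the same $K$, to the run restarted at a finite $T_k$. By Markov's inequality, $T_{k+1}$ is then finite with conditional probability at most $\exp(-1)$.

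For $k=\lceil\log(1/\delta)\rceil$ it follows that $T_k=\infty$ with probability at least $1-\delta$. The increments of $X$ have norm at most $1$. On this event, for all $T$,
\[
T\cdot\TV(\bar p_T,\pi)=\|X_T\|_1\le k(B+1)\le12Kk,
\]
where we used $\eta=1/4$ and $K\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Attach to $s_0$ one \emph{short edge} leading to a terminal state of reward $1-\epsilon$. Attach also $m$ disjoint paths of $L$ edges, called \emph{legs}, each ending at a terminal state of reward $\epsilon/m$. Initialize the short edge at flow $1$ and every other edge at flow $\exp(h_0)\epsilon/m$, where $h_0\ge2$. The choice $h_0=\log(m/\epsilon)\geq\log20$ is $w_0=0$. The choice $h_0=2$ gives $M=\sum_e(y_{0,e}-\log y_{0,e})\le3|E|$.

There is no constraint at $s_0$, so each step changes only the branch it visits. The flow on the short edge stays in $[1-\epsilon,1]$.

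\textbf{One leg.}
Let $v_i$ be the log-flow of the $i$th edge of a leg minus $\log(\epsilon/m)$. With the conventions $v_0=v_1$ and $v_{L+1}=0$, a visit replaces $v$ by $Uv$, where
\[
(Uv)_i=v_i-\eta(2v_i-v_{i-1}-v_{i+1}),\qquad1\le i\le L .
\]
The matrix $U$ is nonnegative and tridiagonal, its diagonal entries are at least $1/2$, and $U\mathbf 1\le\mathbf 1$. The value $h_k=h_0(U^k\mathbf 1)_1$ of $v_1$ after $k$ visits is therefore nonincreasing in $k$.

Choose $\vartheta>0$ so that $(L+\frac12)\vartheta$ is a right angle. The vector $\varphi_i=\cos((i-\frac12)\vartheta)$, $1\le i\le L$, is positive and decreasing, and
\[
U\varphi=(1-\eta\lambda)\varphi,\qquad0<\lambda=2-2\cos\vartheta\le\min\{1,\ 2.5/L^2\}.
\]
In particular $h_k\to0$. The matrix $\tilde U_{ij}=U_{ij}\varphi_j/((1-\eta\lambda)\varphi_i)$ is stochastic and tridiagonal, with diagonal entries at least $1/2$. It maps nondecreasing vectors $z$ to nondecreasing vectors, since
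\[
(\tilde Uz)_i\le\tfrac12(z_i+z_{i+1})\le(\tilde Uz)_{i+1}.
\]
The vector $z=v/\varphi$ is initially nondecreasing, and a visit replaces it by $(1-\eta\lambda)\tilde Uz$. So it remains nondecreasing, and $(\tilde Uz)_1\ge z_1$. This proves $h_{k+1}\ge(1-\eta\lambda)h_k$.

Let $k_0$ be the first $k$ with $h_k\le2$, and let $n_0=1/(4\eta\lambda)$. For integers $0\le n\le n_0$,
\[
h_{k_0+n}\ge2(1-\eta\lambda)^{n+1}\ge2\big(1-(n+1)\eta\lambda\big)\ge1 .
\]
Hence $h_k\ge1$ for all $k\le k_0+n_0$.

\textbf{All legs.}
Once a leg has received $k_0$ visits, each step selects it with probability at most $\exp(2)\epsilon/(m(1-\epsilon))\le8\epsilon/m$. Call a leg \emph{fast} if it receives more than $k_0+n_0$ visits in the first $T$ steps. By Markov's inequality, a given leg is fast with probability at most
\[
\frac{8\epsilon T}{mn_0}\le\frac{80\eta\epsilon T}{mL^2}\le\frac1{100}.
\]
By Markov's inequality again, with probability at least $9/10$ at most $m/10$ legs are fast. On this event, at every time $t\le T$, the first edges of the legs carry total flow at least $0.9\exp(1)\epsilon\ge2.4\epsilon$. So $p_t$ gives the ends of the legs probability at least $2.4\epsilon/(1+2.4\epsilon)>2\epsilon$. The same is true of every mixture of $p_0,\dots,p_T$, while $\pi$ gives these states probability $\epsilon$.
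\end{proof}

\section{Proofs of Robustness}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(a) All quantities from Section~\ref{sec:conv} are still defined with the true reward. Let $y_t^\circ$ and $\Phi_t^\circ$ be the results of a noiseless step from $w_t$ along $\tau_t$. Parts (a) and (b) of Proposition~\ref{prop:lin} apply to that step. If $e_t$ is the last edge of $\tau_t$, the noise adds $\eta\xi_t$ to the parameter of $e_t$ and changes nothing else. Put $X_t=\exp(-\eta\xi_t)-1$, $Y_t=y^\circ_{t,e_t}$ and $\nu_t=Y_tX_t\mathbf 1_{e_t}$. Then
\begin{equation}\label{eq:noisy}
y_{t+1}=y_t+\eta\bJ^\top r_t-\kappa_t+\nu_t,\qquad\Phi_{t+1}=\Phi_t^\circ+Y_tX_t+\eta\xi_t .
\end{equation}
Given the history and $\tau_t$, Jensen's inequality, the noise assumption and $\eta\sigma\le1/4$ imply
\[
0\le\E X_t\le\eta^2\sigma^2,\qquad\E X_t^2\le\exp(2\eta^2\sigma^2)-1\le4\eta^2\sigma^2 .
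\]

We first bound $Y_t$. Write $e=e_t$ and let $e'$ be the preceding edge of $\tau_t$. If there is none, omit the terms involving $e'$. Since $\kappa_t\ge0$,
\[
Y_t\le y_e+\eta(1-y_e)+\eta(a_{e'}-b_{e'})\beta^*_{e'}(e).
\]
Use $a\le2b+2(\sqrt a-\sqrt b)^2$ at $e'$, and $b_{e'}\beta^*_{e'}(e)\le y_e$ from \eqref{eq:switch}. This gives $Y_t\le y_e+\eta+2\eta(\sqrt{a_{e'}}-\sqrt{b_{e'}})^2$. The same elementary inequality at $e$, where $a_e=y_e$ and $b_e=1$, now gives
\[
Y_t\le3+2\Gamma_t .
\]

Let $D_T=\E\sum_{t<T}\cD_t$ and $M'=M+\eta^2\sigma^2T$. Since $2\eta\Gamma_t\le\Phi_t$, induction in \eqref{eq:noisy} shows that $\E\Phi_t$ and $D_T$ are finite. Summing the second identity in \eqref{eq:noisy}, and using $2\eta\sigma^2\le1$, we get
\[
\E\Phi_T+\E\sum_{t<T}(\Phi_t-\Phi_t^\circ)\le\Phi_0+\eta^2\sigma^2(3T+2D_T)\le3M'+\eta D_T .
\]
The left side is at least $2\eta D_T$, so $\eta D_T\le3M'$. It follows that $\E\Phi_T$ and $\E\sum_{t<T}\|\kappa_t\|_1$ are at most $6M'$. By \eqref{eq:ynorm}, $\E\|y_T\|_1\le14M'$.

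To bound $\E\|\sum_{t<T}\nu_t\|_1$, split $Y_t$ into $\min\{Y_t,3\}$ and a remainder in $[0,2\Gamma_t]$. The remainder contributes at most $4\eta\sigma D_T\le12M'$. For the first part, the conditional means of $X_t$ contribute at most $3\eta^2\sigma^2T\le3M'$. The centered terms are orthogonal martingale differences, and contribute at most $(36|E|\eta^2\sigma^2T)^{1/2}\le3M'$.

Sum the first identity in \eqref{eq:noisy} and apply Proposition~\ref{prop:lin}(c). The bounds above give $\E\|\sum_{t<T}r_t\|_1=\cO(LM'/\eta)$. Inequalities \eqref{eq:reduce} and \eqref{eq:mart} used only Proposition~\ref{prop:dec} and on-policy sampling, so they remain valid. With $n=T$ and $D_T\le3M'/\eta$, they give $T\,\E\,\TV(\bar p_T,\pi)=\cO(LM'/\eta)$, which is the stated bound. With the stated $\eta$, each of its two terms is at most $\epsilon/2$ once $T\ge2C'LM/(\eta\epsilon)$.

(b) We use Assouad's method~\cite{tsybakov2009}. Group the leaves into pairs $x_i^+,x_i^-$ for $1\le i\le m=|\cX|/2$. Let $\gamma=8\epsilon\le1/2$, draw $\omega$ uniformly from $\{-1,1\}^m$, and set $R(x_i^\pm)=1\pm\gamma\omega_i$. From the output distribution $q$, estimate $\omega_i$ by the sign of $q(x_i^+)-q(x_i^-)$, breaking ties arbitrarily. Each wrong estimate contributes at least $\gamma/(2m)$ to $\TV(q,\pi)$.

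Let $P_\omega$ be the law of the algorithm's transcript, let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped, and let $n_i$ count the evaluations in pair $i$. The chain rule gives
\[
\mathrm{KL}(P_\omega\|P_{\omega^{(i)}})=\frac{\E_\omega n_i}{2\sigma^2}\Big(\log\frac{1+\gamma}{1-\gamma}\Big)^2\le\frac{5\gamma^2}{2\sigma^2}\,\E_\omega n_i .
\]
By assumption $\sum_in_i\le m\sigma^2/(5\gamma^2)$, so the average of these divergences over $i$ and $\omega$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average of $\TV(P_\omega,P_{\omega^{(i)}})$ is at most $1/2$. A test between two equally likely laws at total variation distance $\rho$ errs with probability at least $(1-\rho)/2$. The expected number of wrong estimates is therefore at least $m/4$. The expected error, averaged over $\omega$, is at least $\gamma/8=\epsilon$, and so this bound holds for some $\omega$.
\end{proof}

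\end{document}
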